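\documentclass{IEEEtran}

\usepackage{amsmath,amssymb} \interdisplaylinepenalty=2500
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\COA}{C^{\sf OA}}

\title{Robust Network Coding with Cycles: The Exact Capacity When Every Peer Is a Sink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broadcast transformation forces every untrusted node to send the same packet to all its children. If each sink has $\Lambda$ internally-disjoint paths from the source, known codes for the transformed network achieve rate $\Lambda-2w$ against $w$ omniscient adversarial nodes, and rate $\Lambda-w$ when a secret is shared. This paper asks which topologies make the secret unnecessary. For every directed network with a trusted source in which all other nodes are sinks, the capacity against a fixed set of at most $w$ omniscient adversarial nodes is determined, with or without cycles and with or without the transformation. It equals the minimum value of a ``masked cut'' and is approached with zero error. The codes use knowledge of the topology, decoding at every node, and long blocks. When all the sinks of such a network are untrusted, the transformation never increases the capacity in the acyclic case; with cycles it can increase the capacity by $w$, and by no more. In a transformed $d$-diverse JLC network with $d>2w$ and some sink that is not a child of the server, returning the idle links to the server raises the capacity from $d-2w$ to $d-w$.
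\end{abstract}

\begin{IEEEkeywords}
adversarial nodes, broadcast transformation, cyclic networks, error correction, JLC networks, network coding.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Network coding \cite{Ahlswede} attains the multicast capacity of a network by letting nodes mix packets, and the same mixing spreads corrupt packets. When an adversary controls $z$ unit-capacity links of an acyclic network with min-cut $C$, the best possible rate is $C-2z$ \cite{CaiYeung}. An adversary that controls nodes is harder to handle, because one node may own many links.

Wang, Silva and Kschischang \cite{WSK} proposed to remove this difficulty by a \emph{broadcast transformation}: a trusted gateway makes each untrusted node send a single packet, which all its children receive. If every sink has $\Lambda$ internally-disjoint paths from the source and at most $w$ nodes are adversarial, then end-to-end codes such as those of \cite{Jaggi} achieve rate $\Lambda-2w$ against an omniscient adversary. They achieve $\Lambda-w$ if the source and sinks share a secret. The networks recommended in \cite{WSK} are the $d$-diverse networks, which are acyclic and are modeled on the peer-to-peer overlays of Jain, Lov\'asz and Chou (JLC) \cite{JLC}. In these overlays every \emph{peer}, i.e., every node other than the source, is a sink.

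The transformation has a second effect that end-to-end codes do not use. A node can no longer lie to one child without lying to all of them, so its children become witnesses. In a network with cycles, a witness may be able to warn the node under attack. The adversary, in turn, may spend some of its nodes on blocking the warning. This leads to our question:
\begin{quote}
{\small\bf What is the capacity of a broadcast-transformed peer-to-peer network against an omniscient adversary, and when can the topology take the place of the shared secret?}
\end{quote}

We answer it for every directed network with a trusted source in which all peers are sinks. Theorem~\ref{thm:main} shows that the capacity is an integer, the minimum value of what we call a \emph{masked cut}. There is no assumption on connectivity or on $w$, and the transformation may be applied at all, some or none of the nodes. The adversarial set is fixed throughout the session, as in \cite{WSK}. Unlike the codes considered there, ours use the topology and require every peer to decode.

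When all peers are untrusted, the formula has several consequences. The transformation increases the capacity by at most $w$. This gain can occur, but no gain is possible without cycles. The shared-secret rate can be reached even if nothing flows back to the source, and in $d$-diverse JLC networks with $d>2w$ it can be reached using links that the protocol leaves idle. Finally, the capacity of the transformed network is computable in polynomial time for fixed $w$, and is NP-hard to compute when $w$ is part of the input.

Exact capacities against omniscient node adversaries have been known only in special cases. Kosut, Tong and Tse \cite{KTT} found the capacity of a class of planar acyclic networks with one sink and one adversarial node. Kim, Ho, Effros and Avestimehr \cite{KHEA} showed that feedback across a cut helps against link adversaries, and solved the two-node network and certain four-node and zig-zag networks. Both papers give cut-set bounds that account for feedback links, and our converse adapts their argument. The main contribution here is a code that meets the resulting bound in every network whose peers are all sinks. Some restriction on the sinks is to be expected, since with a single sink the problem is as hard as multiple-unicast network coding \cite{HHLK}. If the source shares a secret with every node, the adversary can do no more than erase its own links \cite{TJBK}.

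The closest coding scheme is that of Liang and Vaidya \cite{LV} for Byzantine broadcast, where the source may also be faulty. It achieves at least a third of the capacity in point-to-point networks of connectivity at least $2w+1$ with more than $3w$ nodes. From that work and from dispute control \cite{BH} we take the idea of a linear consistency check, followed on rare occasions by an expensive resolution phase. Those protocols rely on all honest nodes agreeing that something has gone wrong. In a general directed network such agreement is impossible, and the source may never learn of an attack. We must therefore resolve errors using only the nodes that an alarm happens to reach. Overhearing has also been used to detect misbehavior in wireless networks \cite{LAV}, and local broadcast is known to weaken the conditions under which consensus is feasible \cite{KTV}.

Sec.~\ref{sec:preliminaries} fixes notation. Sec.~\ref{sec:masked} describes the adversary, states the capacity theorem and proves its converse. The code is constructed in Sec.~\ref{sec:code}. Sec.~\ref{sec:broadcast} applies the theorem to the broadcast transformation and to JLC networks, and Sec.~\ref{sec:conclusions} concludes.

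\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Graph Theory}

Throughout, $\calG$ is a finite directed multigraph without loops. It has node set $\calV$, with $n\triangleq|\calV|\geq2$, and a source $s\in\calV$. Cycles are allowed, and $s$ may have parents. We write $\calG-A$ for the graph obtained by deleting the nodes in $A$, and $[x]^+\triangleq\max\{x,0\}$. A path may consist of a single node.

Let $\lambda(u,v)$ be the maximum number of internally-disjoint paths from $u$ to $v$, where parallel edges from $u$ to $v$ count as different paths. Let $\Lambda\triangleq\min_{v\neq s}\lambda(s,v)$.

For a nonempty set $Y$ of peers, let $\sigma(Y)$ be the number of edges from $s$ to $Y$, and let $p(Y)$ be the number of peers outside $Y$ that have a child in $Y$. By Menger's theorem,
\begin{equation}\label{eq:menger}
  \Lambda=\min_Y\,\bigl(\sigma(Y)+p(Y)\bigr).
\end{equation}
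The \emph{diversity} of a peer $v$ is $d(v)\triangleq\sigma(\{v\})+p(\{v\})$. An acyclic network is \emph{$d$-diverse} if its minimum diversity is $d$.

\medskip
\begin{theorem}[{\cite[Theorem~7]{WSK}}]\label{thm:diverse}
If $\calG$ is acyclic and $d(v)\geq d$ for every peer $v$, then $\Lambda\geq d$.
\end{theorem}

\subsection{Network Coding}

An untrusted multicast network $\calN=(\calG,s,\calT,\calU)$ has a set of sinks $\calT$ and a set of untrusted nodes $\calU\subseteq\calV\setminus\{s\}$. \emph{In this paper, $\calT=\calV\setminus\{s\}$.} The following notion lets us treat $\calN$ and its broadcast transformation $\beta(\calN)$ together.

\medskip
\begin{definition}
A \emph{channel network} $\calM=(\calG,s,\calU,\calX)$ is given by a partition $\calX$ of the edges of $\calG$ into \emph{channels}, such that the edges of each channel have a common tail. This tail is the \emph{sender} of the channel, and the heads of the edges are its \emph{listeners}. A packet sent on a channel is heard by all its listeners.
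\end{definition}
\medskip

In $\calN$, every edge is a channel. In $\beta(\calN)$, the outgoing edges of each untrusted node form one channel, and every other edge is a channel. The gateway of \cite{WSK} only replicates packets, so we regard it as part of the channel.

Let $\calX(A)$ be the set of channels whose sender is in $A$. Let $\partial Y$ be the set of channels whose sender is outside $Y$ and which have a listener in $Y$.

A \emph{code} has a message set $\Omega$, a packet alphabet of size $q\geq2$, and $N$ synchronous steps. In each step, every node sends one packet on each of its channels. This packet is a function of what the node heard in earlier steps, of a random seed, and, for the source, of the message. At the end, every peer outputs an estimate of the message. The \emph{rate} is $(\log_q|\Omega|)/N$. The code may depend on $\calM$.

\section{Masked Cuts}
\label{sec:masked}

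We use the omniscient adversary (OA) model of \cite{WSK}. Before the session, the adversary selects $A\subseteq\calU$ with $|A|\leq w$. It knows the code, the message and all seeds, and it sends arbitrary packets on $\calX(A)$. Nodes outside $A$, and their channels, are \emph{honest}. The error probability of a code is the probability that some honest peer decodes incorrectly, for a uniform message and the worst adversary. The \emph{capacity} $\COA(\calM,w)$ is the supremum of all $R$ such that there are codes of rate at least $R$ with arbitrarily small error probability.

We say that a channel $x$ \emph{reaches} a channel $z$ \emph{avoiding} $A$ if $\calG-A$ contains a path from a listener of $x$ to the sender of $z$.

\medskip
\begin{definition}\label{def:masked}
A \emph{masked cut} consists of a nonempty set $Y$ of peers, two sets $A,A'\subseteq\calU\setminus Y$ of size at most $w$, and two sets of channels
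\[
  X\subseteq\partial Y\cap\calX(A\setminus A'),\qquad
  X'\subseteq\partial Y\cap\calX(A'\setminus A)
\]
such that, with
\[
  Z\triangleq\partial Y\setminus\bigl(X\cup X'\cup\calX(A\cap A')\bigr),
\]
no channel of $X$ reaches a channel of $Z$ avoiding $A$, and no channel of $X'$ reaches a channel of $Z$ avoiding $A'$. Its \emph{value} is $|Z|$. The minimum value of a masked cut is denoted by $\mu(\calM,w)$.
\end{definition}
\medskip

The sets $A$ and $A'$ are two explanations between which the nodes of $Y$ must decide. Under the first, the channels in $X$ lie, and the other channels of $A$ hide the lie from $Z$. Under the second, the channels in $X'$ lie. The following is our main result.

\medskip
\begin{theorem}\label{thm:main}
Let $\calM$ be a channel network in which every peer is a sink. Then, for every $w\geq0$,
\[
  \COA(\calM,w)=\mu(\calM,w).
\]
Every smaller rate is achieved by a deterministic code with zero error.
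\end{theorem}
\medskip

\begin{example}\label{eg:gain}
Let $d>2w$. Take $d$ peers, called relays, each with $d$ edges from $s$ and one edge to a further peer $t$. Add an edge from every relay to every other relay, and let all peers be untrusted. If $Y$ contains a relay, then $Z$ contains at least $d$ source edges. Hence only $Y=\{t\}$ matters.

In $\calN$, an edge into $t$ reaches no channel. We may thus put $w$ such edges in $X$ and $w$ others in $X'$, and $\COA(\calN,w)=d-2w$. In $\beta(\calN)$, some relay lies outside $A\cup A'$. Its channel is in $Z$, and it listens to all other relays. This forces $X=X'=\emptyset$, so $\COA(\beta(\calN),w)=d-w$. For $d=2w+1$, the transformation raises the capacity from $1$ to $w+1$.
\end{example}
\medskip

\begin{example}\label{eg:blocking}
In Example~\ref{eg:gain}, delete the edges between relays. Add $f$ untrusted peers, each with $d$ edges from $s$, an edge from every relay, and an edge to $s$. For $Y=\{t\}$ in $\beta(\calN)$, the set $X$ can be nonempty only if $A$ contains all $f$ new peers, and this suffices to mask it. The same holds for $X'$ and $A'$. Therefore
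\[
  \COA(\beta(\calN),w)=d-\max\{w,\,2(w-f)\}.
\]
This is the expression found in \cite{KHEA} for two nodes joined by $d$ forward and $f$ backward unit links, of which $w$ are adversarial.
\end{example}
\medskip

We begin with the converse. The proof follows the confusion arguments of \cite[Lemma~6]{KHEA} and \cite{KTT}, with the two attacks defined simultaneously in order to allow cycles.

\medskip
\begin{lemma}\label{lem:converse}
If $\gamma>0$, then every code of rate at least $\mu(\calM,w)+\gamma$ has error probability at least $(1-2^{-\gamma})/2$.
\end{lemma}
\begin{IEEEproof}
Take a masked cut of minimum value, and fix the seeds. In the \emph{reference execution} for a message $m$, the channels in $\calX(A\cap A')$ carry a constant symbol and all other channels follow the code. Suppose that $Z$ carries the same packets in the reference executions for $m$ and $m'$.

We define two executions. In $\alpha$, the message is $m$ and the adversarial set is $A$. The channels in $\calX(A)\setminus X$ replay the reference execution for $m$, and those in $X$ carry what they carry in $\alpha'$. In $\alpha'$, the message is $m'$ and the adversarial set is $A'$. The channels in $\calX(A')\setminus X'$ replay the reference execution for $m'$, and those in $X'$ carry what they carry in $\alpha$. Since $X$ is honest in $\alpha'$ and $X'$ is honest in $\alpha$, both executions are well defined by induction on the step.

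Let $S$ be the set of nodes of $\calG-A$ that cannot be reached in $\calG-A$ from a listener of a channel in $X$. In $\alpha$, a node of $S$ hears only replayed channels and channels with senders in $S$. By induction, the nodes of $S$ behave as in the reference execution for $m$. Every channel of $Z$ is replayed or has its sender in $S$. Hence $Z$ carries the same packets in $\alpha$ as in that reference execution, and likewise for $\alpha'$ and $m'$.

It follows that all of $\partial Y$ carries the same packets in $\alpha$ and $\alpha'$. The nodes of $Y$ are honest peers in both executions, so they hear the same packets and produce the same outputs. If $m\neq m'$, decoding fails in one of the two.

Now group the messages into at most $q^{N|Z|}$ classes according to the packets on $Z$ in their reference executions. Let $\pi$ permute each class cyclically, and apply the construction to every pair $(m,m')=(m,\pi(m))$. This defines one attack from $A$ and one from $A'$. As $\pi$ has at most $q^{N|Z|}$ fixed points, their error probabilities sum to at least
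\[
  1-q^{N|Z|}/|\Omega|\geq1-2^{-\gamma}.
\]
Averaging over the seeds completes the proof.
\end{IEEEproof}

\section{A Capacity-Achieving Code}
\label{sec:code}

In this section, $R\triangleq\mu(\calM,w)\geq1$. Taking $A'=A$ in Definition~\ref{def:masked} shows that
\begin{equation}\label{eq:erasure}
  |\partial Y\setminus\calX(A)|\geq R
\end{equation}
for every adversarial set $A$ and every nonempty set $Y$ of honest peers.

We first work with \emph{protocols}, which are deterministic and have a fixed number of rounds. In each round, every channel carries a finite string over an alphabet $\Sigma$. Honest nodes send nonempty strings that depend on what they heard in earlier rounds and, for the source, on the message. A protocol is \emph{reliable} if all honest peers decode correctly in every execution. It has \emph{load} at most $B$ if, in every execution, each honest channel carries at most $B$ symbols in total.

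The message is sent in generations. Each generation has a data phase, an alarm phase and an audit phase. An execution of one generation, with some message and some adversary, is called a \emph{run}. We will show that every run ends with correct decoding, that only boundedly many generations need a costly audit, and that a protocol can be converted into a code.

\subsection{The Data Phase}

Fix $L>n$ and a finite field $\FF$, and let $k\triangleq R(L-n)$. The message of a generation is a vector $m\in\FF^k$. The data phase consists of $L$ rounds of linear network coding.

If packets were labeled by arbitrary coding vectors, the adversary could choose these vectors so as to cause cancellations downstream. We therefore label a packet by its history, which ranges over a set that does not grow with the field. Let $\calH_0\triangleq\{1,\ldots,k\}$. For $1\leq\ell\leq L$, let $\calH_\ell$ consist of all triples
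\[
  h=(x,\ell,P),\qquad x\in\calX,\quad P\subseteq\calH_0\cup\cdots\cup\calH_{\ell-1}.
\]
These triples are called \emph{headers}. We write $P(h)\triangleq P$ and $\calH\triangleq\calH_0\cup\cdots\cup\calH_L$.

The protocol specifies a coefficient $c(h,h')\in\FF$ for each header $h$ and each $h'\in P(h)$. The \emph{coding vector} $g(i)$ of $i\in\calH_0$ is the $i$th unit vector of $\FF^k$, and that of a header is
\[
  g(h)\triangleq\sum_{h'\in P(h)}c(h,h')\,g(h').
\]

In round $\ell$, channel $x$ carries a packet $(h,y)$ with $h=(x,\ell,P)$ and $y\in\FF$. Listeners replace anything else by the \emph{null packet} $((x,\ell,\emptyset),0)$. The source uses $P=\calH_0$ and $y=g(h)\cdot m$. An honest peer lets $P$ be the set of headers it has heard so far, and sends
\[
  y=\sum_{h'\in P}c(h,h')\,y(h'),
\]
where $y(h')$ is the symbol that came with $h'$.

A vector $u\in\FF^k$ \emph{fits} a packet $(h,y)$ if $y=g(h)\cdot u$. A packet is \emph{correct} if $m$ fits it. By linearity, a vector that fits all packets heard so far by an honest peer also fits the packets it sends next. At the end of the phase, an honest peer \emph{detects an error} if no single vector fits all packets it has heard. The source detects an error if it has heard an incorrect packet.

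\medskip
\begin{lemma}\label{lem:generic}
For every sufficiently large $\FF$, the coefficients can be chosen so that the following hold.
\begin{enumerate}
\item In every run, the coding vectors heard by each honest peer span $\FF^k$.
\item Let $z_1,\ldots,z_R$ be distinct channels. For each $i$, take a run in which $z_i$ is honest, and take the $L$ headers that $z_i$ carries in that run. Then the coding vectors of these $RL$ headers span $\FF^k$.
\item If an honest node $v$ hears an incorrect packet in a run with adversarial set $A$, then $\calG-A$ contains a path to $v$ from a node that detects an error.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose the coefficients independently and uniformly. Say that a header $h$ \emph{cancels} a vector $\delta\in\FF^k$ if $g(h)\cdot\delta=0$, although $g(h')\cdot\delta\neq0$ for some $h'\in P(h)$.

Fix $\delta\neq0$ and $k$ distinct headers. Reveal the coefficients header by header, in order of rounds. Given the earlier coefficients, a header cancels $\delta$ with probability at most $1/|\FF|$. Thus all $k$ headers cancel $\delta$ with probability at most $|\FF|^{-k}$. Up to scaling, there are at most $2|\FF|^{k-1}$ choices of $\delta$. Hence, with probability at least $1-2^{|\calH|+1}/|\FF|$,
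\begin{equation}\label{eq:cancel}
  \text{every $\delta\neq0$ is canceled by fewer than $k$ headers.}
\end{equation}

We deduce 1) and 2) from \eqref{eq:cancel} by following one projection at a time, as in \cite{Haeupler}. Fix $\delta\neq0$. Call round $\ell$ \emph{good} if fewer than $R$ headers in $\calH_\ell$ cancel $\delta$. Since $k=R(L-n)$, there are at least $n$ good rounds. They do not depend on the run.

In a given run, call an honest node \emph{informed} if it is the source or has heard a header $h$ with $g(h)\cdot\delta\neq0$. A header $h$ sent by an informed node either cancels $\delta$ or has $g(h)\cdot\delta\neq0$. Suppose that the set $Y$ of uninformed honest nodes is nonempty at the start of a good round. By \eqref{eq:erasure}, at least $R$ channels in $\partial Y$ have informed senders. Their headers are distinct, so one of them does not cancel $\delta$, and a node of $Y$ becomes informed.

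After $n-1$ good rounds, all honest nodes are therefore informed, in every run. As $\delta$ is arbitrary, this proves 1). In the $n$th good round, the $R$ headers selected in 2) are distinct, and each is sent by a node that is informed in its own run. One of them has $g(h)\cdot\delta\neq0$, which proves 2).

For 3), define a \emph{pattern} to consist of an adversarial set $A$, the headers carried by all channels in a run with this set, and a nonempty set $W$ of honest peers whose honest parents all lie in $W\cup\{s\}$. The honest headers are determined by $A$ and the adversarial headers, so the set of patterns is finite and depends neither on $\FF$ nor on the coefficients. Given a pattern, put $\delta_s\triangleq0$ and consider the following linear system in the unknowns $\delta_v\in\FF^k$, $v\in W$:
\begin{equation}\label{eq:system}
  g(h)\cdot(\delta_v-\delta_u)=0
\end{equation}
for every header $h$ sent by an honest node $u$ and heard by a node $v\in W$.

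We claim that, for large $\FF$, some choice of coefficients leaves \eqref{eq:system} with only the zero solution. Take coefficients $c^\circ$ satisfying \eqref{eq:cancel}, with coding vectors $g^\circ$. For a header $h$ of the pattern, let $h^\circ$ be the header on the same channel and in the same round when $A$ sends only null packets. Put $i^\circ\triangleq i$ for $i\in\calH_0$. For each honest header $h$ of the pattern and each $h'\in P(h)$, set
\[
  c(h,h')=\begin{cases}
    0 & \text{if $h'$ was sent on $\calX(A)$,}\\
    c^\circ(h^\circ,(h')^\circ) & \text{otherwise.}
  \end{cases}
\]
The remaining coefficients are arbitrary. By induction, $g(h)=g^\circ(h^\circ)$ for every honest $h$. Null packets have coding vector zero. Hence, by 1) applied to $c^\circ$, the coding vectors that each $v\in W$ hears from \emph{honest} senders span $\FF^k$.

Take a solution of \eqref{eq:system}, and let $e(h)\triangleq g(h)\cdot\delta_u$ for each header $h$ sent by a node $u\in W\cup\{s\}$. If $u=s$, then $e(h)=0$. If $u\in W$, then \eqref{eq:system} gives
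\[
  e(h)=\sum_{h'}c(h,h')\,g(h')\cdot\delta_u=\sum_{h'}c(h,h')\,e(h'),
\]
where the sums are over the honest headers in $P(h)$. By induction on the round, $e(h)=0$ always. By \eqref{eq:system} again, each $\delta_v$ is orthogonal to a spanning set, so $\delta_v=0$. This proves the claim.

Consequently, some minor of order $k|W|$ of the matrix of \eqref{eq:system} is a nonzero polynomial in the coefficients. Its degree is at most $knL$. By the Schwartz--Zippel lemma, it vanishes at random coefficients with probability at most $knL/|\FF|$. For large $\FF$, we can thus choose coefficients that satisfy \eqref{eq:cancel} and for which \eqref{eq:system} has only the zero solution for every pattern.

Now let $v$ be as in 3). If $v=s$, then $v$ itself detects an error. Otherwise, let $W$ be the set of nodes that have a path to $v$ in $\calG-(A\cup\{s\})$. Suppose that none of them detects an error. Then each $u\in W$ has a vector $m_u$ that fits every packet it hears, and hence every packet it sends. The vectors $\delta_u=m_u-m$ solve \eqref{eq:system}. So $m_v=m$, contrary to the assumption that $v$ heard an incorrect packet.
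\end{IEEEproof}
\medskip

Part 3) means that the data packets serve as their own consistency check. Part 2) is needed for different runs because a channel of a masked cut may be honest under only one of the two explanations.

\subsection{Alarms and Audits}

The alarm phase has $3n$ rounds. An honest node is \emph{alarmed} once it has detected an error or heard a $1$ in this phase. In each round, it sends $1$ on all its channels if it is alarmed, and $0$ otherwise. Listeners read any string other than $1$ as $0$.

Let $\Sigma\triangleq(\calH\times\FF)\cup\{0,1,\text{blank}\}$. The \emph{record} of a node lists everything it heard in the data and alarm phases, in a fixed order. The record of the source also lists the pairs $(i,m_i)$, $i\in\calH_0$. A record has at most $b_1\triangleq k+|\calX|(L+3n)$ symbols. Put $b_{i+1}\triangleq|\calX|\,b_i$.

The audit phase has $n-1$ rounds. An alarmed node sends its record on all its channels in the first round. In each later round, it sends the concatenation of the strings it heard in the preceding round, in a fixed order. A node that is not alarmed sends one blank per round. Listeners cut each string of round $i$ to length $b_i$, or pad it to that length with blanks.

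The next lemma is the core of the proof. It shows that the boundary at which the alarms stop is a masked cut.

\medskip
\begin{lemma}\label{lem:decode}
If a peer $t$ is honest in two runs and hears the same in both, then the two runs have the same message.
\end{lemma}
\begin{IEEEproof}
Let the runs be $\alpha$ and $\alpha'$, with adversarial sets $A$ and $A'$, and suppose that their messages $m$ and $m'$ differ.

A node becomes alarmed at most once in each run. Among the $2n+1$ alarm rounds $n,\ldots,3n$, there is therefore a round $\theta$ during which no honest node becomes alarmed in either run. In a given run, call an honest node \emph{loud} if it is alarmed at the start of round $\theta$, or equivalently at its end. Call a channel \emph{loud} if it carries an incorrect data packet or carries $1$ in round $\theta$. Each run has the following two properties.
\begin{enumerate}
\item[(a)] Every honest listener of a loud channel is loud.
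\item[(b)] An honest channel is loud if and only if its sender is loud, that is, if and only if it carries $1$ in round $\theta$.
\end{enumerate}
Property (a) is immediate for a channel that carries $1$. For an incorrect packet, it follows from Lemma~\ref{lem:generic}, part 3), because an alarm traverses a path of honest nodes in fewer than $n\leq\theta$ rounds. For (b), note that an honest node that sends an incorrect packet has heard one, and so is loud by (a).

Since $t$ hears the same in both runs, it is loud in both or in neither. In the latter case, (a) shows that both $m$ and $m'$ fit all packets it hears. This contradicts Lemma~\ref{lem:generic}, part 1). So $t$ is loud.

Let $Y$ be the set of nodes that have a path to $t$ in $\calG-(A\cup A')$ all of whose nodes are loud in $\alpha$. We claim that each node of $Y$ has the same record in both runs. Take such a path $v_j,\ldots,v_1,v_0=t$ with $j\leq n-1$. We show by induction on $i$ that $v_i$ has the same record in both runs, and hears the same in the first $n-1-i$ audit rounds. This holds for $i=0$. Suppose it holds for some $i<j$. Node $v_{i+1}$ sends $1$ to $v_i$ in round $\theta$ of $\alpha$, and hence also of $\alpha'$. It is therefore alarmed in both runs. Its first $n-1-i$ audit strings are the same in both runs, and they contain its record and all it heard in the first $n-2-i$ audit rounds. This proves the claim.

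The record of the source contains the message, so $s\notin Y$. Moreover, every channel in $\partial Y$ carries the same data packets and alarm bits in both runs. Define
\begin{align*}
  X&\triangleq\{x\in\partial Y\cap\calX(A\setminus A'): x\text{ is loud in }\alpha\},\\
  X'&\triangleq\{x\in\partial Y\cap\calX(A'\setminus A): x\text{ is loud in }\alpha'\},
\end{align*}
and let $Z$ be as in Definition~\ref{def:masked}.

No channel $z\in Z$ is loud in either run. Indeed, suppose first that its sender is outside $A\cup A'$. This sender is not loud in $\alpha$, since otherwise it would belong to $Y$. So $z$ carries $0$ in round $\theta$ of both runs, and (b) applies to both. Suppose next that the sender is in $A\setminus A'$. Then $z$ is not loud in $\alpha$, because $z\notin X$. It thus carries $0$ in round $\theta$ of both runs, and by (b) it is not loud in $\alpha'$. The case of a sender in $A'\setminus A$ is symmetric.

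By (a) and (b), every channel that a channel of $X$ reaches avoiding $A$ is loud in $\alpha$, and so is not in $Z$. The same holds for $X'$, $A'$ and $\alpha'$. We have thus constructed a masked cut, and $|Z|\geq R$.

Every channel of $Z$ is honest in at least one of the two runs. By Lemma~\ref{lem:generic}, part 2), the coding vectors on $Z$ span $\FF^k$. But the packets on $Z$ are correct in both runs, so these vectors are all orthogonal to $m-m'\neq0$, a contradiction.
\end{IEEEproof}
\medskip

An honest peer can therefore decode by searching for any run in which it is honest and hears what it actually heard.

\subsection{Limiting the Number of Audits}

As described so far, the adversary could force an audit in every generation. A listener cannot simply ignore a channel after one error, because an honest sender may have been polluted from upstream. We use quotas that grow with the round, so that the origin of the pollution is always cut off first.

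\medskip
\begin{lemma}\label{lem:load}
There is a constant $K$, depending only on $\calM$, $w$ and $L$, with the following property. For every $J$ and every sufficiently large $\FF$, there is a reliable protocol over $\Sigma$ with message set $\FF^{Jk}$ and load at most $J(L+4n)+K$.
\end{lemma}
\begin{IEEEproof}
Number the data and alarm rounds of a generation by $r=1,\ldots,L+3n$. A channel has an \emph{incident} in round $r$ if it carries an incorrect packet or a $1$ in that round. Define
\[
  Q_r\triangleq|\calX|\sum_{i<r}(Q_i+1),
\]
so that $Q_1=0$.

Execute $J$ generations in succession. After each one, every honest node uses the message of that generation to identify the incidents on the channels it hears. If, for some $r$, a channel has had an incident in round $r$ of more than $Q_r$ generations, then it is \emph{muted}. From then on, its listeners treat it as carrying only null packets, zeros and blanks, and it has no further incidents. Thus no channel has more than $Q_r+1$ incidents in round $r$.

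We show by induction on the generation that all honest peers decode correctly, that all honest listeners of a channel agree on whether it is muted, and that no honest channel is muted. If this holds before a generation, then that generation is a run in the sense used above, so decoding is correct by Lemma~\ref{lem:decode}. The honest listeners of a channel hear the same strings and know the same message, so their counts agree.

An honest channel has an incident in round $r$ only if its sender heard an incident in an earlier round of the same generation. This happens in at most $|\calX|\sum_{i<r}(Q_i+1)=Q_r$ generations. Hence the channel is not muted, and the induction is complete.

At most $M\triangleq|\calX|\sum_r(Q_r+1)$ generations contain an incident. In any other generation no honest node is alarmed, and each honest channel carries fewer than $L+4n$ symbols. We may take $K=M(b_1+\cdots+b_{n-1})$.
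\end{IEEEproof}

\subsection{Scheduling}

It remains to fit strings of unpredictable length into a code with one packet per step. The network cannot pause for an audit, since most nodes may not know that one is under way. We pipeline many copies of the protocol and give priority to early rounds. This is a form of the nearest-to-source rule of adversarial queueing theory \cite{Andrews}.

\medskip
\begin{lemma}\label{lem:schedule}
Suppose there is a reliable protocol over $\Sigma$ with message set $\Omega$ and load at most $B$. Then every rate below $(\log_{2|\Sigma|}|\Omega|)/(B+1)$ is achieved by a deterministic code with zero error.
\end{lemma}
\begin{IEEEproof}
Let the protocol have $\rho$ rounds. A packet consists of a symbol of $\Sigma$ and a bit that marks the end of a string. Put
\[
  D_1\triangleq1,\qquad D_{r+1}\triangleq(B+1)(D_r+B+1).
\]
We execute copies $i=0,\ldots,I-1$ of the protocol. The strings of round $r$ of copy $i$ are \emph{released} at step $i(B+1)+D_r$. They are \emph{due} before step $i(B+1)+D_{r+1}$.

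In each step, an honest channel carries the next symbol of a released and unfinished string. Priority goes to the smallest round, and then to the smallest copy. If there is no such string, the channel carries a dummy packet. From the release times and the end marks, a listener can tell to which string each packet belongs. When a string is due, the listener uses whatever part of it has arrived. All honest listeners of a channel obtain the same strings in this way, even if the channel is adversarial. So each copy is an execution of the protocol, as long as no honest string is late.

Consider the first late string on an honest channel, and let $r$ be its round. Take the longest interval of steps that ends at the last step allowed for this string, and in each step of which that channel has an unfinished released string of round at most $r$. Its length $\tau$ satisfies
\[
  \tau\geq D_{r+1}-D_r=BD_r+(B+1)^2.
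\]
All $\tau$ symbols sent in the interval belong to strings of round at most $r$ that were released in the interval. At most $(\tau+D_r)/(B+1)+1$ copies release such a string, and each has released at most $B$ symbols on this channel. Hence
\[
  \tau\leq B\Bigl(\frac{\tau+D_r}{B+1}+1\Bigr),
\]
that is, $\tau\leq BD_r+B(B+1)$. This is a contradiction.

All $I$ messages are therefore decoded within $I(B+1)+D_{\rho+1}$ steps. The result follows by letting $I\to\infty$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:converse} gives $\COA(\calM,w)\leq\mu(\calM,w)$, so we may assume $R=\mu(\calM,w)\geq1$. By Lemmas~\ref{lem:load} and~\ref{lem:schedule}, every rate below
\[
  \frac{JR(L-n)}{J(L+4n)+K+1}\cdot\frac{\log|\FF|}{\log(2|\calH||\FF|+6)}
\]
is achieved by a deterministic code with zero error. Neither $K$ nor $\calH$ depends on $J$ or $\FF$. Letting $|\FF|\to\infty$, then $J\to\infty$, and then $L\to\infty$, this expression tends to $R$.
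\end{IEEEproof}

\section{The Broadcast Transformation}
\label{sec:broadcast}

In this section, every peer is both a sink and untrusted. For $j\geq0$, define
\[
  \Lambda_j\triangleq\min_Y\,\bigl(\sigma(Y)+[p(Y)-j]^+\bigr),
\]
where $Y$ ranges over the nonempty sets of peers. This refines $\Lambda-j$ by taking into account that source edges cannot be corrupted. By \eqref{eq:menger}, we have $\Lambda_j\geq\Lambda-j$. Equality holds if some peer of diversity $\Lambda$ has at least $j$ peers as parents.

\medskip
\begin{theorem}\label{thm:broadcast}
Let $\calN=(\calG,s,\calT,\calU)$ with $\calT=\calU=\calV\setminus\{s\}$. Then
\begin{equation}\label{eq:sandwich}
  \Lambda_{2w}\leq\COA(\beta(\calN),w)\leq\Lambda_w\leq\COA(\calN,w)+w.
\end{equation}
If $\calG$ is acyclic, then
\[
  \COA(\beta(\calN),w)=\Lambda_{2w}\leq\COA(\calN,w).
\]
On the other hand, $\COA(\beta(\calN),w)=\Lambda_w$ under either of the following conditions:
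\begin{enumerate}
\item $\Lambda>2w$, and $\lambda(v,s)\geq w$ for every peer $v$;
\item $s$ has at least $\Lambda_w+2w$ children, and $\calG-\{s\}$ is strongly connected after the deletion of any set of at most $2w$ nodes.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use Theorem~\ref{thm:main} throughout. In a masked cut of $\calN$ or of $\beta(\calN)$, the set $Z$ contains $\partial Y\setminus\calX(A\cup A')$. So both capacities are at least $\Lambda_{2w}$. For any $Y$, let $A=A'$ consist of $\min\{w,p(Y)\}$ of the peers counted by $p(Y)$. This gives a masked cut of $\beta(\calN)$ of value $\sigma(Y)+[p(Y)-w]^+$. Since $\Lambda_w\leq\Lambda_{2w}+w$, we obtain \eqref{eq:sandwich}.

Let $\calG$ be acyclic. If $s$ has a parent, then some peer has no parents, so $\Lambda_w=0$ and the claim follows from \eqref{eq:sandwich}. Otherwise, fix a topological order, and let $t$ be the first node of a set attaining $\Lambda_{2w}$. All parents of $t$ lie outside this set, so $Y=\{t\}$ also attains $\Lambda_{2w}$. Among the peers that are parents of $t$, split the last $\min\{2w,p(Y)\}$ into disjoint sets $A$ and $A'$ of size at most $w$. Put $X=\calX(A)$ and $X'=\calX(A')$. Every sender of a channel in $Z$ is the source or precedes all of $A\cup A'$. Hence this is a masked cut of $\beta(\calN)$, and its value is $\Lambda_{2w}$.

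Finally, suppose that $\beta(\calN)$ has a masked cut of value less than $\Lambda_w$. If $X$ were empty, then $Z$ would contain $\partial Y\setminus\calX(A')$, which has at least $\Lambda_w$ elements. So $X$ contains the channel $x$ of some $a\in A$.

Under 1), one of the $w$ paths from $a$ to $s$ avoids $A\setminus\{a\}$. Since $|\partial Y|\geq\Lambda>2w$, some $z\in Z$ has its sender outside $A\cup A'$. Since $\Lambda>w$, this sender can be reached from $s$ in $\calG-A$. Thus $x$ reaches $z$ avoiding $A$, a contradiction.

Under 2), the peers outside $A\setminus\{a\}$ induce a strongly connected graph. So $x$ reaches, avoiding $A$, the channel of every peer outside $A$. It follows that all peers counted by $p(Y)$ lie in $A\cup A'$. The peers outside $A\cup A'$ also induce a strongly connected graph, so $Y$ must contain all of them. Then $Y$ contains at least $\Lambda_w$ children of $s$, and $|Z|\geq\sigma(Y)\geq\Lambda_w$, again a contradiction.
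\end{IEEEproof}
\medskip

Example~\ref{eg:gain} shows that the gain of $w$ allowed by \eqref{eq:sandwich} can occur. Acyclic networks always lie at the lower end of \eqref{eq:sandwich}, as the Singleton bound of \cite{CaiYeung} would suggest. Condition 2) shows that the upper end can be reached by a source that hears nothing at all.

\medskip
\begin{example}[JLC networks]\label{eg:JLC}
In a JLC network \cite{JLC}, an arriving peer takes $d$ links from a pool of idle links and adds $d$ outgoing links of its own to the pool. In the $d$-diverse version \cite{WSK}, it never takes two links from the same peer. Suppose that $d>2w$ and that some peer is not a child of the server $s$. Theorem~\ref{thm:diverse} gives $\Lambda=d$, and $\Lambda_j=d-j$ for $j\leq d$. The network is acyclic, so its capacity after the broadcast transformation is exactly $d-2w$.

Now connect every idle link of a peer to the server. This does not change any $\Lambda_j$. To count paths into $s$, delete the outgoing edges of $s$ and reverse all remaining edges. The resulting graph is acyclic, every peer has $d$ incoming edges, and there are no parallel edges between peers. By Theorem~\ref{thm:diverse}, the modified network has $\lambda(v,s)\geq d$ for every peer $v$. Condition 1) applies, and the capacity after the transformation is exactly $d-w$. The shared-secret rate of \cite{WSK} is thus approached with zero error and no secret, using only upload links that the peers had already offered.
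\end{example}
\medskip

The adversary must divide its nodes between lying and blocking. Our last result shows that finding the best division is hard, in contrast with the computation of $\Lambda$.

\medskip
\begin{proposition}\label{prop:complexity}
For networks with $\calT=\calU=\calV\setminus\{s\}$, the capacity $\COA(\beta(\calN),w)$ can be computed in polynomial time for each fixed $w$. Computing it is NP-hard when $w$ is part of the input.
\end{proposition}
\begin{IEEEproof}
For fixed $w$, there are polynomially many choices of $A$, $A'$, $X\subseteq\calX(A\setminus A')$, $X'\subseteq\calX(A'\setminus A)$ and a peer $t\notin A\cup A'$. For each choice, give weight $0$ to the channels in $X\cup X'\cup\calX(A\cap A')$. Give infinite weight to every other channel that is reached from $X$ avoiding $A$ or from $X'$ avoiding $A'$. Give weight $1$ to the rest.

Minimize the weight of $\partial Y$ over the sets $Y$ that contain $t$ and are disjoint from $A\cup A'\cup\{s\}$. This is a minimum cut problem: replace each channel by an edge of its weight into a new node, followed by edges of infinite weight to the listeners. Every solution of finite weight gives a masked cut of that value, after $X$ and $X'$ are intersected with $\partial Y$. Every masked cut is a feasible solution for some choice. The smallest of these minima is therefore $\mu(\beta(\calN),w)$.

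For hardness, we reduce from the problem of deciding whether a simple undirected graph has a clique of size $\kappa\geq4$. Let $b\triangleq\binom{\kappa}{2}$ and $w\triangleq b+\kappa$. Let $H$ consist of two disjoint copies of the graph, together with enough isolated edges that $H$ has $d>2w$ edges.

The network has a peer $t$ and one peer for each vertex and each edge of $H$. Every peer other than $t$ has $d$ edges from $s$. The peer of an edge of $H$ has edges to $t$ and to the peers of its two endpoints. The peer of a vertex has an edge to $s$. We claim that the capacity of $\beta(\calN)$ is at most $d-2b$ if and only if the clique exists.

A masked cut of value less than $d$ must have $Y=\{t\}$. Since $d>2w$, some child of $s$ outside $A\cup A'$ has its channel in $Z$. Identifying $X$ with a set of edges of $H$, the condition on $X$ therefore says exactly that all their endpoints are in $A$. The same holds for $X'$ and $A'$. The value is $d-|X|-|X'|-f$, where $f$ is the number of edge peers in $A\cap A'$.

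If the clique exists, let $A$ consist of its vertices and edges in one copy, and $A'$ of those in the other. This gives value $d-2b$. Conversely, suppose that $|X|+|X'|+f\geq2b$, with $|X|\geq|X'|$, and let the edges in $X$ have $\nu$ endpoints in all. Then $|X|+f/2\geq b$ and $|X|+f+\nu\leq b+\kappa$. Hence $0\leq f/2\leq\kappa-\nu$, and
\[
  \binom{\kappa}{2}\leq|X|+\frac f2\leq\binom{\nu}{2}+\kappa-\nu.
\]
If $\nu<\kappa$, this gives $\kappa+\nu-1\leq2$, which is impossible. So $\nu=\kappa$, $f=0$ and $|X|\geq b$. Thus $X$ is the edge set of a clique of size $\kappa$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

When the source is trusted and every peer is a sink, the capacity of a directed network against a fixed set of omniscient adversarial nodes is the minimum value of a masked cut. The formula shows that a broadcast transformation, besides limiting what an adversary can inject, creates witnesses whose testimony can be worth up to $w$ packets per step. Cycles are needed to collect this gain, and suitable cycles make a shared secret unnecessary.

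Our code has very large headers and delay, and it decodes by exhaustive search. It establishes the capacity but is not a practical scheme, and an efficient construction remains to be found. The assumption that all peers are sinks is also essential to the proof, since a node must decode in order to count the incidents of its parents. For a smaller set of sinks, the converse still applies to masked cuts in which $Y$ contains a sink, but we do not determine the capacity in that case.

\end{document}
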